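# A Short Proof of the Weight-Update Bound for Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) learns some behaviors much faster than others. The main theorem of Im and Li (2024) addresses this by bounding the movement of the output layer in terms of the distance between the mean embeddings of positive and negative examples. We give a short proof based on one identity: every DPO step applies a matrix of norm at most one to the current displacement and then adds the first step. The theorem as printed needs a correction, because it is false for small samples. We prove a bound under exactly its hypotheses for every sample size, and we locate the sample-size threshold for the printed bound. Above the threshold, we obtain the printed constant with a smaller failure probability. Below it, Gaussian data violate the printed bound at the first step.

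## 1. Introduction

DPO (Rafailov et al., 2023) fits a language model directly to preference data. When only the unembedding matrix $W_U$ is trained, its gradient steps can be written down exactly. Im and Li (2024) use this setting to study *preference distinguishability*, the distance $d^\Delta$ between the two class means in embedding dimension $d$. Their main result, Theorem 4.1, says that $W_U$ moves at a speed of order at most $d^{\Delta-1/2}$.

Their argument controls every embedding separately, expands the sigmoid around zero, and carries the resulting errors through an induction. We know of no later simplification.

In this paper, we show that these errors never need to be estimated. Together they form a positive semidefinite matrix, which enters the update with a minus sign and cannot increase the displacement. The whole trajectory is therefore controlled by its first step, a multiple of the difference of sample means. The only outside result we need is a general norm concentration inequality that the original proof also uses.

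This reduction also reveals a missing hypothesis. The difference of sample means contains noise of order $\sqrt{d/n}$, where $n$ is the sample size, and the printed assumptions allow this noise to exceed $d^\Delta$ by an arbitrary factor.

Our contributions are as follows:

- We give a short proof of a weight-update bound that holds under the original hypotheses, for all sample sizes and all times (Theorem 4.1).
- We prove the printed statement above an explicit sample-size threshold and show that the threshold is asymptotically sharp, including its constant (Theorem 4.2).
- We show that the same identity controls the direction of the decision boundary (Theorem 4.3).

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The sigmoid is $\sigma(s)=1/(1+e^{-s})$. For $\alpha\in(0,2]$, let
$$\|X\|_{\psi_\alpha}=\inf\{r>0:\mathbb E\exp((|X|/r)^\alpha)\le2\}.$$

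**Direct Preference Optimization.** We use the model of Im and Li (2024). The policy is $f_W(x)=\operatorname{softmax}(Wg(x))$, with a frozen embedding $g(x)\in\mathbb R^d$. There are $n\ge2$ prompts. Half are positive and prefer token $y_+$ to $y_-$, and half are negative with the opposite preference. With $y_{w,i}$ and $y_{l,i}$ the preferred and rejected tokens, the loss is
$$
\mathcal L(W)=-\frac1n\sum_{i=1}^n\log\sigma\left(\beta\log\frac{f_W(y_{w,i}|x_i)}{f_W(y_{l,i}|x_i)}-\beta\log\frac{f_{W_U(0)}(y_{w,i}|x_i)}{f_{W_U(0)}(y_{l,i}|x_i)}\right).
$$
Gradient descent sets $W_U(t+1)=W_U(t)-\eta\nabla\mathcal L(W_U(t))$.

**Preference Distributions.** An example of class $\pm$ has embedding $g(x_i)=\mu_\pm+\Sigma_\pm^{1/2}\xi_i$. All coordinates of $\xi_1,\dots,\xi_n$ are independent, with mean zero, variance one, and $\psi_\alpha$-norm at most $K$. With $\hat\mu_\pm$ the sample means of the classes, put
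$$b=\mu_+-\mu_-,\qquad \hat b=\hat\mu_+-\hat\mu_-,\qquad \|b\|=d^\Delta,\quad \Delta\le\tfrac12 .$$

**The Printed Statement.** For positive constants $c_v,c_n,\beta',\eta$, the hypotheses are
$$
\|\Sigma_\pm\|\le c_v\sqrt d,\qquad \|\mu_\pm\|+(\operatorname{Tr}\Sigma_\pm)^{1/2}\le c_n\sqrt d,\qquad \beta=\frac{\beta'}{\sqrt d},\qquad \beta'^2\eta c_n^2\le\frac14. \tag{H}
$$
Theorem 4.1 of Im and Li (2024) asserts that, under (H),
$$
\|W_U(t)-W_U(0)\|\le6\beta'\eta t\,d^{\Delta-1/2}, \tag{1}
$$
except with probability at most
$$
2n\exp(-c'd^{\alpha/4})+4\exp\left(-\frac{\gamma d^{\alpha\Delta}}{4c_v}\right), \tag{2}
$$
where $\gamma=n/\sqrt d$ and $c'>0$ is a constant.

## 3. A Case Study on DPO's First Step

We begin with an example that shows what a correct statement must account for.

**Task.** The first step has norm exactly $\beta\eta\|\hat b\|/\sqrt8$ (Appendix A.1). Hence (1) holds at $t=1$ if and only if
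$$\|\hat b\|^2\le288\,d^{2\Delta}. \tag{3}$$
We test this inequality on Gaussian embeddings.

**Dataset and Training.** For an even integer $k\ge12$, take
$$d=k^8,\qquad n=k^4,\qquad \mu_\pm=\pm\tfrac k2e_1,\qquad \Sigma_\pm=I .$$
Then (H) holds with $\alpha=K=c_n=2$, $c_v=\beta'=1$, and $\eta=1/16$. Also $\Delta=1/8$ and $\gamma=1$. None of these constants depends on $k$.

**Observation on Learning Dynamics.** Whenever $\hat b\sim\mathcal N(b,\frac VdI)$,
$$
\mathbb E\|\hat b\|^2=d^{2\Delta}+V,\qquad \operatorname{Var}\|\hat b\|^2=\frac{4d^{2\Delta}V+2V^2}{d}. \tag{4}
$$
Here $V=4k^4$ and $d^{2\Delta}=k^2$. Thus $288d^{2\Delta}\le V/2$, and the variance is at most $3V^2/d$. By Chebyshev's inequality, (3) fails with probability at least $1-12/d$.

However, (2) equals $2k^4e^{-c'k^4}+4e^{-k^2/4}$, which tends to zero for every $c'>0$. **The printed statement is therefore false without a further hypothesis.**

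The gap is in the first display of the original proof. There the norm of the sampling error is written as an inner product with a unit vector, and a scalar tail bound is applied. That vector depends on the sample, so the scalar bound does not apply.

## 4. Theoretical Insights

**Theorem 4.1** bounds the weight change at every sample size. **Theorem 4.2** determines when this bound can take the printed form, and **Theorem 4.3** treats the direction of the change. Appendix A contains the proofs.

### 4.1 Setup

Let $z_i=g(x_i)$ for positive examples and $z_i=-g(x_i)$ for negative ones. The analysis uses two statistics,
$$\hat b=\frac2n\sum_{i=1}^nz_i,\qquad M^2=\frac1n\sum_{i=1}^n\|z_i\|^2 .$$
With $R=c_n\sqrt d$, define the event
$$\mathcal G=\left\{M\le3R\ \text{ and }\ \|\hat b-b\|\le4R/\sqrt n\right\}.$$

### 4.2 Impact of Distinguishability and Sample Size

**Theorem 4.1.** *For any dataset with $\eta\beta^2M^2\le4$ and every $t\ge0$,*
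$$
\|W_U(t)-W_U(0)\|\le t\,\|W_U(1)-W_U(0)\|=\frac{\beta\eta t}{\sqrt8}\|\hat b\|. \tag{5}
$$
*Under (H), the event $\mathcal G$ has probability at least $1-4\exp(-c'd^{\alpha/4})$, where $c'>0$ depends only on $\alpha,K,c_v,c_n$. On this event, for all $t\ge0$,*
$$
\|W_U(t)-W_U(0)\|\le\frac{\beta'\eta t}{\sqrt8}\left(d^{\Delta-1/2}+\frac{4c_n}{\sqrt n}\right). \tag{6}
$$
*In particular, the printed statement holds whenever $n\ge c_n^2d^{1-2\Delta}/15$.*

**Interpretation and Comparison.** The two terms in (6) come from distinguishability and sampling noise. By (4), both are needed. The sample-size condition is mild: for $n=1000$, the size of each persona dataset used by Im and Li, it holds once the class means are $0.01R$ apart.

The original proof works on the event where $\|\hat b\|\le3d^\Delta$ and every $\|g(x_i)\|\le2R$. On that same event, and for any $n$, inequality (5) gives (1) with $3/\sqrt8<1.07$ in place of $6$.

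The Taylor expansion and the accumulated error terms are replaced by the single identity (9). The union bound over all examples is replaced by one over two events, which removes the factor $n$ from the failure probability.

The constant $1/15$ can be lowered to its optimal value.

**Theorem 4.2.** *Fix $\delta\in(0,1)$ and let $n_*=\frac4{287}c_n^2d^{1-2\Delta}$.*

*(a) If (H) holds and $n\ge(1+\delta)n_*$, then (1) holds for all $t$ with probability at least $1-4\exp(-c''d^{\alpha/4})$. Here $c''>0$ depends only on $\alpha,K,c_v,c_n,\delta$.*

*(b) Fix $\Delta<1/2$ and the constants in (H). For all large $d$, there are Gaussian classes satisfying (H) such that, for each even $n\le(1-\delta)n_*$, inequality (1) fails at $t=1$ with probability at least $1-12/(\delta^2d)$.*

**Implication.** Since $4\le2n$, part (a) gives the printed constant and the printed probability, without needing the second term of (2). Part (b) shows that, for $\Delta<1/2$, no proof can give (1) with high probability under (H) at sample sizes a constant factor below $n_*$.

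### 4.3 Learning Guarantees

Let $W_B=W_U(0)[y_+]-W_U(0)[y_-]$ be the initial decision boundary, where $W[y]$ is the row for token $y$. Assume $W_B\ne0$, and let $\phi$ be its cosine similarity with $b$.

**Theorem 4.3.** *Assume (H) with $c_n=c_n'd^{\Delta-1/2}\le1$. Let $v$ satisfy $0\le\phi\le1-13d^{-v}$ and $n\ge c_n'^2d^{2v}$. On $\mathcal G$, for every $t\le d^{1/2-\Delta-v}/(72\beta'^2\eta c_n')$, the boundary after $t$ steps has cosine similarity with $b$ at least*
$$
\phi+\frac{(1-13d^{-v}-\phi)\,\beta'\eta t\,d^{\Delta-1/2}}{8\|W_B\|+\frac1{24\beta'c_n'}} .
$$

**Interpretation.** This is the cosine estimate of Im and Li's Theorem 4.2, with a sample-size condition added, in the range of $\phi$ that their accuracy theorem uses. It holds because the early iterates stay close to multiples of the first step.

## 5. Related Works

**Theoretical Analysis of DPO.** The model, the target bound, and the reduction to two opposite rows of $W_U$ are due to Im and Li (2024). Their later work (Im and Li, 2025) studies reward margins and generalization under gradient flow. Nika et al. (2024) analyze DPO for log-linear policies, and Razin et al. (2025) connect its dynamics to embedding geometry. We are not aware of an earlier correction of (1) or of the threshold in Theorem 4.2.

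**Learning Dynamics.** The principle behind (5) is classical. For a convex $L$-smooth loss and a step size at most $2/L$, gradient steps are nonexpansive and gradient norms do not increase (Hardt et al., 2016; Barzilai et al., 2025, Theorem 3). These facts are usually derived from co-coercivity (Nesterov, 2018, Theorem 2.1.5). Our proof needs only a comparison with the initial point, for which the logistic loss provides an explicit matrix. The weights $\tanh(s)/s$ in that matrix are familiar from Jaakkola and Jordan (2000) and Polson et al. (2013).

**Concentration of Norms.** We use Sambale's (2023) extension of the sub-Gaussian norm inequality of Rudelson and Vershynin (2013). Im and Li apply it to each embedding, whereas we apply it to the whole sample at once.

## 6. Conclusion and Outlook

Under the step-size condition of Theorem 4.1, $t$ steps of last-layer DPO move the weights at most $t$ times as far as the first step does. This gives a short proof of the distinguishability bound and identifies the sample size that the bound requires. On small datasets, fast weight movement can reflect sampling noise. It would be useful to know whether this also affects which behaviors are prioritized during full fine-tuning.

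## Limitations

We do not prove the printed statement for all $n$, since Section 3 refutes it. Theorem 4.2 leaves open the window $n=(1+o(1))n_*$. It is also a worst-case result over (H), and classes with small total variance need fewer samples (see the remark in Appendix A.2).

Theorem 4.3 is a by-product whose hypotheses differ from the original ones. The constant in the probability of its event $\mathcal G$ depends on $c_n$, and hence on $d$ if $c_n'$ is held fixed. We do not revisit Im and Li's accuracy theorem or their experiments.

## Appendix A. Theoretical Proofs

Sections A.1 and A.2 contain the complete proof of the main bound.

### A.1 Loss and Gradient

Let $q=e_{y_+}-e_{y_-}$, so that $\|q\|^2=2$. The softmax normalizers cancel in each likelihood ratio. With $D=W-W_U(0)$, this gives
$$
\mathcal L(W)=-\frac1n\sum_i\log\sigma(\beta q^\top Dz_i),\qquad -\nabla\mathcal L(W)=\frac\beta n\sum_i\sigma(-\beta q^\top Dz_i)\,qz_i^\top .
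$$
Hence $W_U(t)-W_U(0)=qw_t^\top$, where
$$
w_0=0,\qquad w_{t+1}=w_t+\frac{\eta\beta}n\sum_i\sigma(-2\beta z_i^\top w_t)\,z_i . \tag{7}
$$
In particular,
$$
\|W_U(t)-W_U(0)\|=\sqrt2\,\|w_t\|,\qquad w_1=\frac{\eta\beta}4\hat b. \tag{8}
$$

### A.2 Proof of Theorem 4.1

**Dynamics.** Let $h(s)=\tanh(s)/s$, with $h(0)=1$. Then $0<h\le1$ and $\sigma(-2s)=\frac12-\frac12h(s)s$. Substituting this into (7) gives
$$
w_{t+1}=(I-A_t)w_t+w_1,\qquad A_t=\frac{\eta\beta^2}{2n}\sum_ih(\beta z_i^\top w_t)\,z_iz_i^\top . \tag{9}
$$
The matrix $A_t$ is positive semidefinite, with trace at most $\eta\beta^2M^2/2\le2$. Its eigenvalues lie in $[0,2]$, so $\|I-A_t\|\le1$. Therefore $\|w_{t+1}\|\le\|w_t\|+\|w_1\|$, and (5) follows from (8).

**Concentration.** We use the following published inequality.

> **Sambale (2023, Proposition 2.2).** Let $\xi$ have independent coordinates with mean zero, variance one, and $\psi_\alpha$-norm at most $K$, where $\alpha\in(0,2]$. There is $c_\alpha>0$, depending only on $\alpha$, such that for every fixed matrix $B\ne0$ and every $s\ge0$,
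> $$\mathbb P\left(\big|\|B\xi\|-\|B\|_F\big|\ge sK^2\|B\|\right)\le2e^{-c_\alpha s^\alpha}.$$

Set $c'=c_\alpha\big(c_n/(K^2\sqrt{c_v})\big)^\alpha$. If $\|B\|^2\le c_v\sqrt d$, then for every $\varepsilon>0$,
$$
\mathbb P\left(\|B\xi\|>\|B\|_F+\varepsilon R\right)\le2\exp(-c'\varepsilon^\alpha d^{\alpha/4}). \tag{10}
$$

Write $z_i=\mathbb Ez_i+S_i\xi_i$, where $S_i=\pm\Sigma_\pm^{1/2}$ according to the class. Stack the $\xi_i$ into $\xi\in\mathbb R^{nd}$ and put
$$
B_1=\frac1{\sqrt n}\operatorname{diag}(S_1,\dots,S_n),\qquad B_2=\frac1{\sqrt n}\,[\,S_1\ \cdots\ S_n\,].
$$
The matrix $B_1B_1^\top$ is block diagonal with blocks $\Sigma_\pm/n$, and $B_2B_2^\top=(\Sigma_++\Sigma_-)/2$. By (H), both matrices satisfy $\|B_j\|^2\le c_v\sqrt d$ and $\|B_j\|_F\le R$. Since $\|\mathbb Ez_i\|\le R$, the triangle inequality in $\mathbb R^{nd}$ and the definition of $\hat b$ give
$$
M\le R+\|B_1\xi\|,\qquad \hat b=b+\frac2{\sqrt n}B_2\xi . \tag{11}
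$$
By (10) with $\varepsilon=1$, both $\|B_j\xi\|\le2R$ except with probability at most $4\exp(-c'd^{\alpha/4})$. By (11), these two bounds imply $\mathcal G$.

**Conclusion.** On $\mathcal G$ we have $\eta\beta^2M^2\le9\beta'^2\eta c_n^2<4$ and $\|\hat b\|\le d^\Delta+4R/\sqrt n$. Thus (5) gives (6).

If $n\ge c_n^2d^{1-2\Delta}/15$, then (6) implies (1), because $(1+4\sqrt{15})/\sqrt8<6$. The failure probability is at most (2), because $4\le2n$. ∎

**Remark (small total variance).** Suppose $\operatorname{Tr}\Sigma_\pm\le36nd^{2\Delta}$. Applying (10) to $B_2$ with $\varepsilon R=\sqrt n\,d^\Delta$ instead gives $\|\hat b\|\le15d^\Delta$. So (1) holds for all $t$, with no further condition on $n$, except with probability at most
$$2\exp(-c'd^{\alpha/4})+2\exp\left(-c_\alpha K^{-2\alpha}(\gamma/c_v)^{\alpha/2}d^{\alpha\Delta}\right).$$

### A.3 Proof of Theorem 4.2

**Part (a).** Choose $\varepsilon=\varepsilon(\delta)\in(0,1]$ small enough that
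$$1+4\varepsilon\sqrt{287}+\frac{287(1+\varepsilon)^2}{1+\delta}\le288 .$$
Let $u=b/\|b\|$, and suppose first that $d\ge d_0:=c_v^2/(\varepsilon c_n)^4$. Then
$$\|u^\top B_2\|_F\le\|B_2\|\le\sqrt{c_v}\,d^{1/4}\le\varepsilon R.$$
Apply (10) to $B_1$, $B_2$, and $u^\top B_2$, and write $p=\exp(-c'\varepsilon^\alpha d^{\alpha/4})$. Except with probability at most $6p$,
$$M\le3R,\qquad \|B_2\xi\|\le(1+\varepsilon)R,\qquad |u^\top B_2\xi|\le2\varepsilon R .$$
Put $\rho=2R/(\sqrt n\,d^\Delta)$, so that $\rho^2=287n_*/n\le287/(1+\delta)$. Expanding the square in (11),
$$\|\hat b\|^2\le d^{2\Delta}\left(1+4\varepsilon\rho+(1+\varepsilon)^2\rho^2\right)\le288\,d^{2\Delta}.$$
Now (5) gives (1) for all $t$.

Take $c''=\min\{c'\varepsilon^\alpha/2,\ d_0^{-\alpha/4}\}$. For $d\ge d_0$, the failure probability is at most $\min\{1,6p\}\le4\sqrt p\le4\exp(-c''d^{\alpha/4})$. For $d<d_0$, the last expression is at least $4/e>1$, so there is nothing to prove.

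**Part (b).** Take Gaussian classes with $\mu_\pm=\pm\frac12d^\Delta e_1$ and $\Sigma_\pm=(1-\delta/2)c_n^2I$. Since $\Delta<1/2$, they satisfy (H) for all large $d$.

Formula (4) applies with $V=4(1-\delta/2)c_n^2d/n$. If $n\le(1-\delta)n_*$, then
$$287d^{2\Delta}\le\frac{1-\delta}{1-\delta/2}\,V\le(1-\delta/2)V .$$
So (3) requires $\|\hat b\|^2$ to fall at least $\delta V/2$ below its mean. Its variance is at most $3V^2/d$. By Chebyshev's inequality, (3) has probability at most $12/(\delta^2d)$. ∎

### A.4 Proof of Theorem 4.3

The case $t=0$ is immediate, so let $t\ge1$. Put $u=b/\|b\|$, $\kappa=d^{-v}\le1/13$, and $s=\beta'\eta t\,d^{\Delta-1/2}$.

On $\mathcal G$, every $A_j$ has norm at most $a=\frac92\beta'^2\eta c_n^2$. Summing (9) and using $\|w_j\|\le j\|w_1\|$ gives
$$\|w_t-tw_1\|=\Big\|\sum_{j<t}A_jw_j\Big\|\le\frac{at}2\,\|tw_1\| .$$
The restriction on $t$ gives $at/2\le c_n\kappa/32\le\kappa/32$ and $s\le1/(72\beta'c_n')$. The restriction on $n$ gives $\|\hat b-b\|\le4\kappa d^\Delta$. Since $2tw_1=\frac s2\,\hat b/d^\Delta$, we can write
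$$2w_t=\frac s2(u+r),\qquad \|r\|\le4\kappa+\frac\kappa{32}(1+4\kappa)\le5\kappa .$$

The new boundary is $Y=W_B+2w_t$. It is nonzero because $u^\top Y>0$. Using $u^\top W_B=\phi\|W_B\|$, $0\le\phi\le1$, and the triangle inequality,
$$
u^\top Y-\phi\|Y\|\ge\frac s2\big(1-\|r\|-\phi(1+\|r\|)\big)\ge\frac s2(1-13\kappa-\phi)\ge0 .
$$
Also $2\|Y\|\le2\|W_B\|+2s\le8\|W_B\|+1/(24\beta'c_n')$. Dividing the last display by $\|Y\|$ proves the theorem. ∎
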